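\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\AVG}{\mathrm{AVG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ON}{\mathrm{ON}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Imitating the Offline Optimum\\ in Online Optimization with Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much can be learned from offline optimal solutions in online convex optimization with $m$-strongly convex hitting costs and squared switching costs. Without learning, the optimal competitive ratio is $C=\frac12(1+\sqrt{1+4/m})$. The EC-L2O method of Li, Yang and Ren trains a predictor on two losses, the distance to the offline optimal actions and the cost after calibration. Its average cost guarantee becomes void when all the weight is placed on the first loss. We determine what can be achieved at this end. Consider all methods trained on the oracle's solutions, with any model, any loss, any online calibrator and unlimited data. In every dimension $d\ge2$, the best worst-case ratio of their average cost to that of the best \emph{online} policy lies between
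\[
(3-2\sqrt2)\,C\qquad\text{and}\qquad(3-2\sqrt2)\,C+\sqrt2 .
\]
The lower bound uses two planar environments that produce identical training data. The upper bound keeps the calibrator of EC-L2O and changes the training label: the oracle's action is extrapolated $C$ steps along its next move. The same algorithm is optimal to leading order in $C$ for every size of the gap between the online and offline optima. Finally, we find the order of the price for smooth costs, where the lower bound already holds for scalar quadratic tracking.
\end{abstract}

\section{Introduction}

An operator who provisions servers or schedules energy use must follow a changing demand without changing the system too quickly. Online convex optimization with switching costs models this task. At each step, an agent sees a convex hitting cost, chooses an action, and pays the hitting cost plus a penalty for moving. The difficulty is that the right action now depends on costs that have not yet been revealed.

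For $m$-strongly convex hitting costs and squared switching costs, the worst case is well understood. Regularized online balanced descent (R-OBD) has competitive ratio $C=\frac12(1+\sqrt{1+4/m})$, which is optimal \cite{goel}. This ratio grows like $m^{-1/2}$ when switching is expensive. If instances come from a fixed distribution, one hopes to remove this factor by learning, and to approach the best online policy for that distribution.

The most accessible training signal is the offline optimum. One solves past instances in hindsight and fits a machine learning (ML) model to the solutions. Guarantees for ML-augmented algorithms encourage this approach, because they measure a prediction by its distance to the offline optimal action \cite{antoniadis,rutten,ecl2o}.

Li, Yang and Ren \cite{ecl2o} asked how such a model should be trained. Their method, EC-L2O, passes predictions through a calibrator called MLA-ROBD. Its training objective gives weight $\mu$ to the distance from the offline optimum and weight $1-\mu$ to the calibrated cost. Their average cost bound \cite[Theorem 5.1]{ecl2o} has terms proportional to $1/(1-\mu)$, so it says nothing about pure imitation. This leaves open whether imitation needs a better analysis, a better loss or calibrator, or more information than the oracle's solutions contain.

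In this paper, we answer this question up to an additive constant. We define the \emph{price of imitation} as the best ratio to the optimal online average cost that can be guaranteed from the distribution of the oracle's solutions. We prove that, in dimension at least two, it is at least $(3-2\sqrt2)C$. Hence unlimited demonstrations improve the worst-case ratio of R-OBD by a factor of at most $3+2\sqrt2\approx5.83$. The same construction applies to the mixed objective of EC-L2O for every fixed $\mu>0$.

We then match the lower bound. Our algorithm is MLA-ROBD with fixed weights, fed by least-squares regression on the label $x_t^*+C(x^*_{t+1}-x^*_t)$, where $x^*$ is the offline optimum. Its ratio is at most $(3-2\sqrt2)C+\sqrt2$. This holds for every horizon and dimension, for nonsmooth costs, and for arbitrarily dependent contexts, and it degrades continuously with the regression error.

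In short, the blow-up at $\mu=1$ can be replaced by a finite guarantee once the label is changed, but no method based on demonstrations can make that guarantee $o(C)$. To do better, training must use the hitting costs at actions that the oracle does not take.

\section{Problem Formulation}

An \emph{environment} consists of a horizon $T$, a distribution of contexts $(y_1,\dots,y_T)$, and a measurable function $f$. The agent starts at $x_0=0$. At step $t$, it observes $y_t$ and the whole function $f_t=f(\cdot,y_t)$, and then chooses $x_t\in\R^d$. With $\Delta x_t=x_t-x_{t-1}$, its total cost is
\begin{equation}
\cost(x)=\sum_{t=1}^T\Big(f_t(x_t)+\tfrac12\|\Delta x_t\|^2\Big).
\end{equation}
For every action sequence we set $\Delta x_{T+1}=0$. We write $x^*$ for the minimizer of $\cost$, which we call the oracle's solution, and $v_t$ for the minimizer of $f_t$. Conditional expectation given $y_1,\dots,y_t$ is denoted by $\E_t$, with $\E_0=\E$.

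\textbf{Assumptions.}
Each $f_t:\R^d\to[0,\infty]$ is proper, lower semicontinuous and $m$-strongly convex. Infinite values allow convex action constraints, although our lower bounds use only finite costs. We assume $0<\E[\cost(x^*)]<\infty$. The switching cost $\Delta x_t^\top Q\Delta x_t$ of \cite{ecl2o} reduces to ours under $x\mapsto(2Q)^{1/2}x$. If $\beta/2$ is the largest eigenvalue of $Q$, our upper bounds for strongly convex costs therefore hold with $m/\beta$ in place of $m$, and so do the lower bounds when $Q=\frac\beta2I$. Throughout, we use
\begin{equation}
C=\tfrac12\Big(1+\sqrt{1+4/m}\Big),\qquad k=C-1,\qquad\lambda=1/C,\qquad\kappa=3-2\sqrt2 .
\end{equation}
Since $mCk=1$, we have $mk=\lambda$ and $\lambda+m=1/k$.

\textbf{Performance metrics.}
A learned policy cannot see the future, so we compare it with the best policy under the same restriction.

\begin{definition}[Average cost and benchmarks]
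The average cost $\AVG(\pi)$ of an online policy $\pi$ is its expected total cost. The offline and online benchmarks are
\[
\OPT=\E[\cost(x^*)],\qquad\ON=\inf_\pi\AVG(\pi),
\]
where the infimum is over online policies designed with full knowledge of the environment.
\end{definition}

By \cite{goel}, the average cost of R-OBD is at most $C\cdot\OPT\le C\cdot\ON$. The factor $C$ is tight for R-OBD even against $\ON$, because $\ON=\OPT$ when the contexts are deterministic.

To describe the dependence on the gap $r=\ON-\OPT$, we also use
\begin{equation}\label{eq:psi}
\Psi(o,r)=\begin{cases}r/4,&0\le r\le2o,\\ o(r-o)/r,&r>2o.\end{cases}
\end{equation}
This function is continuous and nondecreasing in $r$. For $r>0$, it is the maximum of $J(r-J)/r$ over $0\le J\le\min(o,r)$.

\section{Learning from the Offline Optimum}

We first specify what an imitation method may know, and then show what it cannot achieve.

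\subsection{Imitation Learners}

Given a prediction $\tilde x_t$ and weights $0<\lambda_1\le1$ and $\lambda_2,\lambda_3\ge0$, MLA-ROBD \cite{ecl2o} plays
\begin{equation}\label{eq:mla}
x_t=\arg\min_x\ f_t(x)+\tfrac{\lambda_1}2\|x-x_{t-1}\|^2+\tfrac{\lambda_2}2\|x-v_t\|^2+\tfrac{\lambda_3}2\|x-\tilde x_t\|^2 .
\end{equation}
In EC-L2O, $\tilde x_t$ is a learned function of $(y_t,x_{t-1})$. With $(a)_+=\max(a,0)$ and a threshold $\bar\rho$, the population version of its training objective is
\begin{equation}\label{eq:mixed}
\mu\,\E[l]+(1-\mu)\,\E[\cost(x)],\qquad
l=\Big(\frac{\sum_t\|\tilde x_t-x_t^*\|^2}{\cost(x^*)}-\bar\rho\Big)_+ .
\end{equation}
We consider a much wider class of methods, restricted only by their training data.

\begin{definition}[Imitation learner]
A \emph{demonstration} is the random sequence $\big(y_t,v_t,x_t^*,f_t(x_t^*)\big)_{t\le T}$. An \emph{imitation learner} receives $m$ and the exact distribution of a demonstration. It returns an online policy, possibly randomized, whose action at step $t$ may depend on $y_1,\dots,y_t$ and on the functions $f_1,\dots,f_t$.
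\end{definition}

The learner can generate as many samples as it likes. There is no limit on its model or computation, and no shift between training and testing.

\begin{definition}[Price of imitation]
The price of imitation in dimension $d$ is
\[
\Pi_d(m)=\inf_{\text{learners}}\ \sup_{\text{environments}}\ \frac{\AVG(\text{learned policy})}{\ON}.
\]
\end{definition}

\subsection{Limitations}\label{sec:limits}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$ and $m>0$.
\begin{enumerate}
\item[(a)] $\Pi_d(m)\ge(3-2\sqrt2)\,C$.
\item[(b)] For all $o,r,\eta>0$ and every imitation learner, there is an environment with $\OPT=o$ and $\ON\le o+r$ in which the learned policy has average cost at least $k\Psi(o,r)-\eta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses two environments, indexed by $\tau=\pm1$. For a long time, the hitting cost in both is $\frac m2\|x\|^2$. The last context reveals a fair sign $\sigma$, and the last hitting cost pushes the agent to the line through
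\[
U=(\sigma a,0)\qquad\text{and}\qquad Z=(0,\tau b).
\]
A small tilt makes the oracle end at $U$, so its solutions contain no trace of $\tau$.

An online policy that knows $\tau$ can move slowly to $Z$, which lies on the line for both values of $\sigma$. For large $C$, this costs about $(2a^2+b^2)/(2C)$. The imitator faces four possible lines surrounding the origin, and pays about $a^2b^2/(2(a^2+b^2))$ for its last move. The ratio of these costs is largest at $b^2=\sqrt2\,a^2$, where it equals $(3-2\sqrt2)C$.

The proof needs only that the policy behaves identically in the two environments before the last step. It therefore still applies if the learner is also given $f_1,\dots,f_{T-1}$. This covers \eqref{eq:mixed} with $\mu=1$, where training runs the calibrator to obtain the model's inputs. It also applies if the last context spells out $f_T$, provided that each prediction depends only on the history and on the conditional law of the oracle's actions and costs given that history.

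Adding a cost term with a fixed weight does not remove the obstacle.

\begin{corollary}[The mixed objective]\label{cor:mixed}
Suppose $\kappa C>1$. Fix $\mu\in(0,1]$, a threshold $\bar\rho\le C$, and the weights in \eqref{eq:mla}. There is an environment in $\R^2$ with the following property. For any class of deterministic predictors containing the predictor $\tilde x_t=v_t$, every minimizer of \eqref{eq:mixed} over the class has calibrated average cost greater than $\kappa C\cdot\ON$.
\end{corollary}

The proof is in Appendix~\ref{app:mixed}. The minimizer of \eqref{eq:mixed} is the comparator in \cite[Theorem 5.1]{ecl2o}, so that comparator can itself be worse than the best online policy by a factor of order $C$. For $\mu<1$, the proof uses the fact that $l$ is invariant under scaling while the cost is not. It does not apply if $\mu$ is tuned to the environment using observed costs.

\section{ELR: Extrapolated-Label Regression}

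We now describe an imitation learner that matches Theorem~\ref{thm:lower}. We first analyze the calibrator, and then read the training label from the resulting bound.

\subsection{Expert Calibrator}

The following lemma starts from the usual potential argument for R-OBD and MLA-ROBD \cite{goel,ecl2o}. It retains the term $\|x_t-\tilde x_t\|^2$, which the competitive analysis in \cite{ecl2o} discards. Its proof is in Appendix~\ref{app:path}.

\begin{lemma}\label{lem:path}
Run \eqref{eq:mla} with $(\lambda_1,\lambda_2,\lambda_3)=(1,0,\theta)$, where $\theta>0$. For every sequence $w$ of finite cost with $w_0=0$, and with $d_t=x_t-w_t$,
\begin{equation}\label{eq:path}
\cost(x)-\cost(w)\le\sum_{t=1}^T\Big(\ip{\theta(\tilde x_t-w_t)-\Delta w_{t+1}}{d_t}-\big(\theta+\tfrac m2\big)\|d_t\|^2\Big).
\end{equation}
\end{lemma}

The inner product vanishes when $\tilde x_t=w_t+\Delta w_{t+1}/\theta$. Thus, to make the calibrator follow $w$, the prediction should lie ahead of $w_t$, in the direction of its next move.

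\subsection{Loss Function for Training}

We choose $\theta=\lambda$ and define the \emph{extrapolated label}
\begin{equation}
\ell_t=x_t^*+C\,\Delta x^*_{t+1}.
\end{equation}
Taking $w=x^*$ in \eqref{eq:path} and maximizing over each $d_t$ gives, on every instance,
\begin{equation}\label{eq:instance}
\cost(x)\le\cost(x^*)+\frac1{4C}\sum_{t=1}^T\|\tilde x_t-\ell_t\|^2 .
\end{equation}
This suggests ordinary least squares on $\ell_t$, as in Algorithm~\ref{alg:elr}. Training does not differentiate through the calibrator, and there is no trust parameter to tune.

\begin{algorithm}[h]
\caption{Extrapolated-Label Regression (ELR)}\label{alg:elr}
\begin{algorithmic}[1]
\STATE \textbf{Training:} fit $h_1,\dots,h_T$ to the loss $\sum_t\E\|h_t(y_1,\dots,y_t)-\ell_t\|^2$.
\FOR{$t=1,\dots,T$}
\STATE Observe $y_t$ and $f_t$, and set $\tilde x_t=h_t(y_1,\dots,y_t)$.
\STATE Play $x_t=\arg\min_x f_t(x)+\frac12\|x-x_{t-1}\|^2+\frac1{2C}\|x-\tilde x_t\|^2$.
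\ENDFOR
\end{algorithmic}
\end{algorithm}

The excess risk of the regression is
\[
\mathcal E=\sum_{t=1}^T\E\|\tilde x_t-\E_t\ell_t\|^2 .
\]
An imitation learner can compute $\E_t\ell_t$, and so can achieve $\mathcal E=0$.

\section{Performance Analysis}

\subsection{Average Cost}

Inequality \eqref{eq:instance} charges the algorithm for all the variance of the labels, including variance that no online policy can predict. The next theorem compares ELR with the best online policy instead.

\begin{theorem}[Upper bound]\label{thm:upper}
In any environment, let $r=\ON-\OPT$ and
\[
\Gamma=\min\Big\{(\kappa C+\sqrt2)\,\ON,\ \ \ON+k\Psi(\OPT,r)+\sqrt k\,\OPT,\ \ \OPT+Cr\Big\}.
\]
Then
\[
\AVG(\mathrm{ELR})\le\Big(\sqrt\Gamma+\tfrac12\sqrt{\mathcal E/C}\Big)^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. We apply Lemma~\ref{lem:path} to $w=(1-s)x^*+sz$, where $z$ is the action sequence of a nearly optimal online policy. The learner knows the distribution of $x^*$, but $x^*$ depends on the future. The sequence $z$ does not depend on the future, but the learner does not know it. The two resulting errors enter with weights $(1-s)^2$ and $s^2$.

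The part of $x^*$ that depends on the future can be charged twice, once to $\OPT$ and once to $\ON-\OPT$. Balancing the errors then gives $(1-s)^2=2s^2$, that is, $s^2=3-2\sqrt2$. For this $s$, the point $(1-s)U+sZ$ is exactly the point closest to the origin on the line in Section~\ref{sec:limits}.

\subsection{Price of Imitation}

Combining Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper} at $\mathcal E=0$ gives our main result.

\begin{corollary}\label{cor:main}
For all $m>0$ and $d\ge2$,
\[
(3-2\sqrt2)\,C\ \le\ \Pi_d(m)\ \le\ (3-2\sqrt2)\,C+\sqrt2 .
\]
Moreover, fix $o,r>0$. Over environments with $\OPT=o$ and $\ON\le o+r$, the minimax average cost of imitation learners lies between $k\Psi(o,r)$ and $k\Psi(o,r)+o+r+\sqrt k\,o$.
\end{corollary}

The parameter $s$ appears only in the analysis. Hence, as $m\to0$, the same algorithm is asymptotically minimax for every fixed pair $(o,r)$, without being told either value. The leading coefficient $\Psi(o,r)/(o+r)$ is largest when $\ON=(2+\sqrt2)\,\OPT$.

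These are guarantees on the average cost. ELR has no finite competitive ratio under arbitrary predictions. The same is true of MLA-ROBD with positive trust, and \cite{rutten} gives a general obstruction for squared switching costs.

\section{Case Study: Scalar Quadratic Tracking}

The construction for Theorem~\ref{thm:lower} is planar and nonsmooth. The demand response application in \cite{ecl2o} is simpler: a scalar action tracks a target under a quadratic penalty. We show that the price has the same order there, once the weight of the penalty may depend on the context. Consider
\begin{equation}\label{eq:tracking}
f_t(x)=\tfrac{p_t}2(x-v_t)^2,\qquad p_t\in[m,L].
\end{equation}
Let $\Pi_d(m,L)$ be the price of imitation over finite hitting costs that are $m$-strongly convex and have $L$-Lipschitz gradients, with $L$ known to the learner. Write $C_L=\frac12(1+\sqrt{1+4/L})$.

\begin{theorem}\label{thm:smooth}
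For all $d\ge1$ and $L\ge m>0$,
\[
\frac1{320}\cdot\frac C{C_L}\ \le\ \Pi_d(m,L)\ \le\ 20\cdot\frac C{C_L}.
\]
For $d=1$, the lower bound holds with costs of the form \eqref{eq:tracking}.
\end{theorem}

The proof is in Appendix~\ref{app:smooth}, and we have not optimized the constants. For $m\le1$, the price is $\Theta\big(\sqrt{\min(L,1)/m}\big)$. The upper bound is attained by a retuned R-OBD that uses no data. Thus, at every level of smoothness, demonstrations improve the worst-case ratio by at most an absolute constant factor. When the weight is fixed, as in the experiments of \cite{ecl2o}, we have $L=m$ and the price is $O(1)$.

\section{Related Works}

Goel, Lin, Sun and Wierman \cite{goel} introduced R-OBD and proved that the ratio $C$ is optimal. He et al.\ \cite{he} recently studied optimal ratios under quadratic growth. Our lower bounds borrow from \cite{goel} a long run of identical quadratics followed by a sudden demand, together with the recursion that evaluates it. The new ingredient is a pair of environments with the same oracle solutions and different good online policies. The upper bound in Theorem~\ref{thm:smooth} is included only to show tightness. It parallels the square-root dependence on the condition number that Argue, Gupta and Guruganesh \cite{argue} obtained for unsquared switching costs.

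Algorithms that use predicted actions were developed for metric switching costs in \cite{antoniadis,rutten}, and for squared switching costs in \cite{ecl2o,rcl}. Their guarantees are stated in terms of a prediction error, the cost of the advice or of an expert, or the best model in a class. The papers \cite{ecl2o,rcl} argue for training on the downstream cost. Our lower bound supports this choice by showing that oracle solutions cannot replace it. Bhuyan, Mukherjee and Wierman \cite{bhuyan} characterize the optimal online policy for fixed quadratic costs whose minimizers form a martingale. Approximation of the optimal online policy has also been studied in Bayesian matching \cite{papadimitriou}.

Coester, Tudose and Turoczy \cite{coester} advocate predicting dual solutions, and obtain a cost of at most the optimum plus the prediction error for metrical task systems. Inequality \eqref{eq:instance} is in the same spirit, since $\Delta x^*_{t+1}$ is the dual variable of the switching cost. Our main question is different: how well can one do when the oracle's solution is inherently unpredictable?

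It is well known that imitating a better-informed teacher can fail; see Weihs et al.\ \cite{weihs}. Mercier and Van Hentenryck \cite{mercier} and Sinclair et al.\ \cite{sinclair} bound the loss of hindsight-based policies by bias terms that depend on the problem. Their policies query hindsight values at states away from the oracle's path, so they are not imitation learners in our sense. Martin et al.\ \cite{martin} design linear-system controllers that track a clairvoyant policy. To our knowledge, the minimax ratio of imitation to the optimal online policy was not previously known, even in order, for strongly convex hitting costs with squared switching costs.

\section{Conclusion}

We have determined the price of imitating the offline optimum to within an additive $\sqrt2$ in every dimension $d\ge2$. The calibrator of \cite{ecl2o} suffices to attain it, provided that the oracle's actions are extrapolated before they are used as labels. No other model, loss or calibrator based on the same data improves the leading constant $3-2\sqrt2$. We leave open the sharp constant in dimension one, and the number of additional cost evaluations needed in training to reach a ratio of $o(C)$.

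\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first record a standard recursion. Let $\phi(g)=(g+m)/(1+g+m)$, and define the iterates $\gamma_n=\phi^n(1)$ and $\gamma_n'=\phi^n(0)$.

\begin{lemma}\label{lem:quad}
As $n\to\infty$, we have $\gamma_n\downarrow\lambda$ and $\gamma'_n\uparrow\lambda$. For $n\ge1$, the following hold.
\begin{enumerate}
\item[(i)] Given $x_0=0$ and $x_{n+1}=x$, the minimum of $\frac m2\sum_{t=1}^n\|x_t\|^2+\frac12\sum_{t=1}^{n+1}\|\Delta x_t\|^2$ is $\frac{\gamma_n}2\|x\|^2$. The minimizer has $x_n=(1-\gamma_n)x$.
\item[(ii)] Given $x_0=x$, the minimum of $\sum_{t=1}^n\big(\frac m2\|x_t\|^2+\frac12\|\Delta x_t\|^2\big)$ is $\frac{\gamma_n'}2\|x\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The minimum over $u$ of $\frac{g+m}2\|u\|^2+\frac12\|x-u\|^2$ is $\frac{\phi(g)}2\|x\|^2$, attained at $u=(1-\phi(g))x$. Both claims follow by induction. The map $\phi$ is an increasing contraction of $[0,\infty)$, and $\phi(\lambda)=\frac{1/k}{1+1/k}=\lambda$. This gives the limits.
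\end{proof}

\textbf{The environments.}
Fix $a,b>0$ and $n\ge1$. Set $T=n+1$ and $\gamma=\gamma_n$. The contexts are $y_t=(t,0)$ for $t\le n$ and $y_T=(T,\sigma)$, where $\sigma$ is a fair sign. For $\tau\in\{-1,1\}$, define
\[
U=(\sigma a,0),\qquad Z=(0,\tau b),\qquad\nu=\Big(\frac\sigma a,\frac\tau b\Big),\qquad M=\frac1{\|\nu\|^2}=\frac{a^2b^2}{a^2+b^2}.
\]
If $d>2$, pad these vectors with zeros. Note that $\ip\nu U=\ip\nu Z=1$. In environment $\tau$, let $f_t(x)=\frac m2\|x\|^2$ for $t\le n$, and
\begin{equation}
f_T(x)=\tfrac m2\|x-U\|^2+\gamma\big(a^2-\ip Ux\big)_++M\big(1-\ip\nu x\big)_+ .
\end{equation}
These functions are nonnegative and $m$-strongly convex. Since $f_T(U)=0$, we have $v_T=U$.

\textbf{The oracle.}
By Lemma~\ref{lem:quad}(i), the cheapest sequence ending at $x$ costs
\[
\tfrac\gamma2\|x\|^2+f_T(x)\ \ge\ \tfrac\gamma2\|x\|^2+\tfrac m2\|x-U\|^2+\gamma\big(a^2-\ip Ux\big)
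=\tfrac\gamma2a^2+\tfrac{\gamma+m}2\|x-U\|^2 .
\]
Equality holds at $x=U$ and at $x=Z$. Hence $x_T^*=U$ and $\cost(x^*)=\OPT=\gamma a^2/2$. The earlier actions of the oracle are determined by $U$. The distribution of a demonstration is therefore the same for both values of $\tau$.

\textbf{The online benchmark.}
The point $Z$ does not depend on $\sigma$. So the cheapest sequence ending at $Z$ can be played online, and
\begin{equation}\label{eq:on}
\ON\le\tfrac\gamma2a^2+\tfrac{\gamma+m}2(a^2+b^2).
\end{equation}

\textbf{The learner.}
Let $G=M\nu+\gamma U$, so that $\|G\|^2=M+2M\gamma+\gamma^2a^2$. Every action sequence satisfies
\begin{equation}\label{eq:last}
\cost(x)\ge\tfrac12\|x_T-x_n\|^2+M+\gamma a^2-\ip G{x_T}\ge\Lambda-\ip G{x_n},
\end{equation}
where the second step minimizes over $x_T$, and
\[
\Lambda=M+\gamma a^2-\tfrac12\|G\|^2=\tfrac M2+\gamma(a^2-M)-\tfrac12\gamma^2a^2 .
\]
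If we use only the last term of $f_T$, the same calculation gives $\cost(x)\ge M/2-M\ip\nu{x_n}$.

The learner returns the same policy in both environments, and this policy receives the same input through step $n$. Once its random seed is fixed, $x_n$ is therefore the same for all four pairs $(\sigma,\tau)$. Both $G$ and $\nu$ average to zero over these pairs. Averaging also over the seed, we conclude that in at least one environment
\begin{equation}\label{eq:alglower}
\AVG\ge\max(\Lambda,M/2).
\end{equation}

\textbf{Part (a).}
Since $\AVG\ge\ON$ always holds, we may assume $\kappa C>1$, that is, $\lambda<\kappa$. Take $a=1$ and $b^2=\sqrt2$, so that $M=2-\sqrt2$. Let $\overline{\ON}$ be the right side of \eqref{eq:on}. As $n\to\infty$, using $m=\lambda^2/(1-\lambda)$,
\begin{align*}
2\Lambda&\ \longrightarrow\ 2-\sqrt2+\lambda\big(2\sqrt2-2-\lambda\big),\\
2\kappa C\cdot\overline{\ON}&\ \longrightarrow\ 2-\sqrt2+\lambda\,\frac{\sqrt2-1}{1-\lambda}.
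\end{align*}
For $\lambda<\kappa$, we have $2\sqrt2-2-\lambda>0.65$ and $(\sqrt2-1)/(1-\lambda)<1/2$. Thus, for all large $n$,
\begin{equation}\label{eq:strict}
\Lambda>\kappa C\cdot\overline{\ON}.
\end{equation}
Together with \eqref{eq:alglower}, this proves (a).

\textbf{Part (b).}
Let $V=\min(o,r/2)$, and take $a^2=2V/(\gamma+m)$ and $b^2=2(r-V)/(\gamma+m)$. Then $\gamma a^2/2\le o$. Add the constant $o-\gamma a^2/2$ to $f_1$ in both environments. Now $\OPT=o$, and \eqref{eq:on} gives $\ON\le o+r$. By \eqref{eq:alglower}, one environment has
\[
\AVG\ge\frac M2=\frac{V(r-V)}{(\gamma+m)\,r}=\frac{\Psi(o,r)}{\gamma+m}.
\]
Since $\gamma+m\to1/k$, a large enough $n$ proves (b). \qed

\section{Proof of Corollary~\ref{cor:mixed}}\label{app:mixed}

Use either environment from part (a) above, and let $\rho_0=\sum_{t\le n}\|x_t^*\|^2/\OPT$. This number does not depend on $\sigma$. By Lemma~\ref{lem:quad}(i), $\rho_0\ge2(1-\gamma)^2/\gamma$. The right side tends to $2(1-\lambda)^2C$, which exceeds $C$ because $\lambda<\kappa$. Fix $n$ so that \eqref{eq:strict} holds and $\rho_0>C\ge\bar\rho$.

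Now replace $(a,b)$ by $(\varepsilon a,\varepsilon b)$. The vectors $x_t^*$ and $G$ are multiplied by $\varepsilon$. The numbers $\OPT$, $\overline{\ON}$ and $\Lambda$ are multiplied by $\varepsilon^2$, and $\rho_0$ is unchanged. The constants below do not depend on $\varepsilon$ or on the class of predictors.

The predictor $\tilde x_t=v_t$ outputs $0$ for $t\le n$ and $x_T^*$ at step $T$. It has $l=\rho_0-\bar\rho$. Its calibrated actions scale with $\varepsilon$, so its average cost is $K\varepsilon^2$ for a constant $K$.

For any deterministic predictor, $\tilde x_1,\dots,\tilde x_n$ do not depend on $\sigma$, while $\E x_t^*=0$. Hence
\[
\E[l]\ge\rho_0-\bar\rho+\frac1{\OPT}\sum_{t\le n}\|\tilde x_t\|^2 .
\]
A minimizer of \eqref{eq:mixed} does at least as well as $\tilde x_t=v_t$, so it satisfies
\[
\sum_{t\le n}\|\tilde x_t\|^2\le K\varepsilon^2\,\OPT/\mu=O(\varepsilon^4).
\]
For $t\le n$, the calibrator plays $x_t=(\lambda_1x_{t-1}+\lambda_3\tilde x_t)/(m+\lambda_1+\lambda_2+\lambda_3)$. Thus $\|x_n\|=O(\varepsilon^2)$, and \eqref{eq:last} gives $\AVG\ge\Lambda-O(\varepsilon^3)$. The difference between the two sides of \eqref{eq:strict} is a positive multiple of $\varepsilon^2$. The claim follows for small $\varepsilon$. \qed

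\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

The objective minimized by $x_t$ is $(m+1+\theta)$-strongly convex. Comparing its values at $x_t$ and $w_t$ gives
\begin{align*}
f_t(x_t)+\tfrac12\|\Delta x_t\|^2\le{}&f_t(w_t)+\tfrac12\|w_t-x_{t-1}\|^2\\
&+\tfrac\theta2\big(\|w_t-\tilde x_t\|^2-\|x_t-\tilde x_t\|^2\big)-\tfrac{m+1+\theta}2\|d_t\|^2 .
\end{align*}
Substitute the identities
\begin{align*}
\|w_t-x_{t-1}\|^2&=\|\Delta w_t\|^2-2\ip{\Delta w_t}{d_{t-1}}+\|d_{t-1}\|^2,\\
\|w_t-\tilde x_t\|^2-\|x_t-\tilde x_t\|^2&=2\ip{\tilde x_t-w_t}{d_t}-\|d_t\|^2 .
\end{align*}
The cost of $x$ at step $t$ then exceeds that of $w$ by at most
\[
\theta\ip{\tilde x_t-w_t}{d_t}-\ip{\Delta w_t}{d_{t-1}}-\big(\theta+\tfrac m2\big)\|d_t\|^2+\tfrac12\|d_{t-1}\|^2-\tfrac12\|d_t\|^2 .
\]
Sum over $t$, use $d_0=0$ and $\Delta w_{T+1}=0$, and discard $-\frac12\|d_T\|^2$. The argument is also valid for $m=0$. \qed

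\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We may assume $\mathcal E<\infty$. Write $\epsilon=\frac12\sqrt{\mathcal E/C}$. Let $z$ be the action sequence of a deterministic online policy with finite average cost, and let $R=\E[\cost(z)]-\OPT$. We prove the theorem with $\OPT+R$ in place of $\ON$. This suffices: the bound is continuous in $R$, and a randomized policy always has a seed whose average cost is no greater than that of the policy.

Any sequence with finite average cost is square integrable, because of the switching cost. This applies to $x^*$ and $z$, and by \eqref{eq:instance} also to the actions $x$ of ELR. All sums below run over $t=1,\dots,T$.

\textbf{Step 1: The comparator.}
Fix $s\in[0,1]$ and put $q=1-s$. Define
\[
\delta=z-x^*,\qquad w=x^*+s\delta=qx^*+sz,\qquad S=\tfrac12\sum\E\big(m\|\delta_t\|^2+\|\Delta\delta_t\|^2\big).
\]
Strong convexity gives
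\begin{equation}\label{eq:w}
\E[\cost(w)]\le\OPT+sR-qsS .
\end{equation}
The left side is at least $\OPT$ for every $s$. Dividing by $s$ and letting $s\downarrow0$ shows that $S\le R$.

\textbf{Step 2: Orthogonal decompositions.}
Let $D_t=\E_t-\E_{t-1}$. A square-integrable vector $u$ is the sum of the three $L^2$-orthogonal parts $\E_{t-1}u$, $D_tu$ and $u-\E_tu$. Define
\[
e_t=x_t^*-\E_tx_t^*,\qquad\xi_t=\Delta x_t^*-\E_t\Delta x_t^*,\qquad\eta_t=D_tx^*_{t-1},
\]
and
\begin{gather*}
J=\tfrac12\sum\E\big(m\|e_t\|^2+\|\xi_t\|^2\big),\qquad
H=\tfrac12\sum\E\big(m\|\E_t\delta_t\|^2+\|\E_t\Delta\delta_{t+1}\|^2\big),\\
A=\tfrac12\sum\E\|D_t\Delta x_t^*\|^2,\qquad
B=\tfrac12\sum\E\|D_t\Delta\delta_t\|^2,\qquad
Y=\tfrac12\sum\E\|\eta_t\|^2 .
\end{gather*}
We have $f_t(x_t^*)\ge\frac m2\|x_t^*-v_t\|^2$, and $v_t$ is known at step $t$. Hence $\E f_t(x_t^*)\ge\frac m2\E\|e_t\|^2$. Decomposing $\Delta x_t^*$ then gives
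\begin{equation}\label{eq:budget1}
J+A\le\OPT .
\end{equation}
Since $z_t$ and $z_{t-1}$ are known at step $t$, we have $\delta_t-\E_t\delta_t=-e_t$ and $\Delta\delta_t-\E_t\Delta\delta_t=-\xi_t$. Decomposing $\delta_t$ and $\Delta\delta_t$ gives
\begin{equation}\label{eq:budget2}
J+B+H\le S\le R .
\end{equation}

Next, $e_t-\xi_t=x^*_{t-1}-\E_tx^*_{t-1}$. Therefore
\begin{equation}\label{eq:split}
e_{t-1}=\eta_t+(e_t-\xi_t)
\end{equation}
is an orthogonal decomposition. Also $e_0=e_T=0$, because $x_0^*=0$ and $x^*$ is known at step $T$. Telescoping yields
\begin{equation}\label{eq:Y}
Y=\tfrac12\sum\E\big(\|e_{t-1}\|^2-\|e_t-\xi_t\|^2\big)=\sum\E\big(\ip{\xi_t}{e_t}-\tfrac12\|\xi_t\|^2\big)\le kJ .
\end{equation}
The last step uses $\ip\xi e\le\frac C2\|\xi\|^2+\frac1{2C}\|e\|^2$, together with $C-1=k$ and $1/C=mk$.

\textbf{Step 3: Splitting the comparison bound.}
Let $N=2\lambda+m=\lambda+1/k$ and $g_t=\lambda(\tilde x_t-w_t)-\Delta w_{t+1}$. By Lemma~\ref{lem:path},
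\[
\AVG(\mathrm{ELR})-\E[\cost(w)]\le\sum\E\big(\ip{g_t}{d_t}-\tfrac N2\|d_t\|^2\big).
\]
Put $\bar d_t=\E_td_t$. Since $x_t$, $\tilde x_t$ and $z_t$ are known at step $t$, we have $d_t=\bar d_t-qe_t$ and
\[
\E\ip{g_t}{e_t}=-\lambda q\,\E\|e_t\|^2-\E\ip{\Delta w_{t+1}}{e_t}.
\]
The sum above therefore equals $X_1+X_2$, where
\begin{align*}
X_1&=\sum\E\big(\ip{\E_tg_t}{\bar d_t}-\tfrac N2\|\bar d_t\|^2\big),\\
X_2&=\sum\E\big(q\ip{\Delta w_{t+1}}{e_t}-\tfrac m2q^2\|e_t\|^2\big).
\end{align*}

\textbf{Step 4: Bounding $X_1$.}
Maximizing over $\bar d_t$ gives $X_1\le\frac1{2N}\sum\E\|\E_tg_t\|^2$. By the definition of the label,
\[
\E_tg_t=\lambda(\tilde x_t-\E_t\ell_t)-s\big(\lambda\E_t\delta_t+\E_t\Delta\delta_{t+1}\big).
\]
For any vectors $u,u'$, the Cauchy--Schwarz inequality gives
\[
\|\lambda u+u'\|^2\le(1+\lambda^2/m)\big(m\|u\|^2+\|u'\|^2\big),
\]
and $1+\lambda^2/m=1+\lambda k=kN$. Moreover, $\lambda^2/(2N)\le1/(4C)$. The triangle inequality in $L^2$ now shows that
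\begin{equation}\label{eq:X1}
X_1\le\big(s\sqrt{kH}+\epsilon\big)^2 .
\end{equation}

\textbf{Step 5: Bounding $X_2$.}
Since $e_0=0$ and $\Delta w_{T+1}=0$, we have $\sum\E\ip{\Delta w_{t+1}}{e_t}=\sum\E\ip{\Delta w_t}{e_{t-1}}$. Apply \eqref{eq:split} and use
\[
D_t\Delta w_t=D_t\Delta x_t^*+sD_t\Delta\delta_t,\qquad\Delta w_t-\E_t\Delta w_t=q\xi_t .
\]
By orthogonality,
\[
X_2=q\sum\E\ip{D_t\Delta x_t^*+sD_t\Delta\delta_t}{\eta_t}
+q^2\sum\E\big(\ip{\xi_t}{e_t}-\|\xi_t\|^2-\tfrac m2\|e_t\|^2\big).
\]
By \eqref{eq:Y}, the last sum equals $Y-J$. The Cauchy--Schwarz inequality and $Y\le kJ$ give
\begin{align}
X_2&\le2q\sqrt{kJA}+2qs\sqrt{kJB}+q^2(k-1)J\notag\\
&\le2q\sqrt{kJA}+ks^2B+kq^2J,\label{eq:X2}
\end{align}
where we used $2qs\sqrt{kJB}\le ks^2B+q^2J$.

\textbf{Step 6: Choosing $s$.}
Define
\[
\Gamma_s=(\OPT+sR-qsS)+ks^2(S-J)+kq^2J+2q\sqrt{kJ(\OPT-J)} .
\]
Each of the four terms is nonnegative, so \eqref{eq:budget2} implies $ks^2H\le\Gamma_s$. Combining \eqref{eq:w}, \eqref{eq:budget1}, \eqref{eq:budget2}, \eqref{eq:X1} and \eqref{eq:X2}, we obtain
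\[
\AVG(\mathrm{ELR})\le\Gamma_s+2\epsilon s\sqrt{kH}+\epsilon^2\le\big(\sqrt{\Gamma_s}+\epsilon\big)^2 .
\]
This holds for every $s\in[0,1]$. The three terms of $\Gamma$ come from three choices.

First, let $s=\sqrt2-1$. Then $s^2=\kappa$, $q^2=2\kappa$ and $qs=3\sqrt2-4$. We have
\[
2q\sqrt{kJ(\OPT-J)}=2\sqrt{2J\cdot\kappa k(\OPT-J)}\le2J+\kappa k(\OPT-J).
\]
Using $J\le S\le R$, it follows that
\[
\Gamma_s\le\OPT+(\sqrt2-1)R+(6-3\sqrt2)J+\kappa k(\OPT+R).
\]
Since $J\le\OPT$ and $J\le R$, we have $(6-3\sqrt2)J\le(2-\sqrt2)\OPT+(4-2\sqrt2)R$. Hence
\[
\Gamma_s\le(3-\sqrt2+\kappa k)(\OPT+R)=(\kappa C+\sqrt2)(\OPT+R).
\]

Second, suppose $R>0$ and let $s=J/R$. Then
\[
s^2(S-J)+q^2J\le s^2(R-J)+q^2J=\frac{J(R-J)}R\le\Psi(\OPT,R).
\]
Also $2\sqrt{J(\OPT-J)}\le\OPT$. Hence $\Gamma_s\le\OPT+R+k\Psi(\OPT,R)+\sqrt k\,\OPT$.

Third, $s=1$ gives $\Gamma_1\le\OPT+R+kR=\OPT+CR$. This also implies the second bound when $R=0$. \qed

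\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

We use the elementary bounds $\max(1,L^{-1/2})\le C_L\le1+L^{-1/2}$, $C\ge m^{-1/2}$ and $C_L\le C$.

\textbf{Lower bound.}
The price is at least $1$, so we may assume $C\ge2$. We give the construction for $d=1$. In higher dimension, give each extra coordinate the hitting cost $\frac m2x^2$. The oracle and the online policy below keep these coordinates at zero.

Let $j=\lceil L^{-1/2}\rceil$, so that $j\le2C_L$ and $jL\ge1/C_L$. Fix $n\ge2$, and set $T=2n+j$, $\omega=\gamma_{n-1}+m$ and $\gamma'=\gamma'_n$. The context records the time, and from step $n+1$ onward it also records a fair sign $\sigma$. The targets are
\[
v_t=\begin{cases}
0,&t\le n,\\
\sigma\big(1+\omega(t-n)\big),&n<t\le n+j,\\
\sigma\big(1+\omega j+\omega/\gamma'\big),&t>n+j.
\end{cases}
\]
In environment $\tau\in\{-1,1\}$, let $p_t=L$ if $n<t\le n+j$ and $\sigma=\tau$. Otherwise let $p_t=m$.

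By Lemma~\ref{lem:quad}, minimizing over all actions other than $x_n,\dots,x_{n+j}$ leaves the objective
\[
\tfrac\omega2x_n^2+\sum_{t=n+1}^{n+j}\Big(\tfrac{p_t}2(x_t-v_t)^2+\tfrac12(\Delta x_t)^2\Big)+\tfrac{\gamma'}2(x_{n+j}-v_T)^2 .
\]
Its gradient vanishes at $x_t=\sigma(1+\omega(t-n))$, $n\le t\le n+j$, whatever the weights are. So the oracle sits on the target at every step where the two environments differ. Their demonstrations are identical, and
\[
x_n^*=\sigma,\qquad\OPT=\tfrac12\big(\omega+j\omega^2+\omega^2/\gamma'\big).
\]
The total cost is quadratic. With $d_t=x_t-x_t^*$, we thus have
\begin{equation}\label{eq:excess}
\cost(x)-\cost(x^*)=\sum_{t=1}^T\Big(\tfrac{p_t}2d_t^2+\tfrac12(\Delta d_t)^2\Big).
\end{equation}

Consider the online policy that follows the oracle's solution for $\sigma=\tau$ through step $n$, and continues optimally once $\sigma$ is revealed. If $\sigma=\tau$, its excess cost is zero. If $\sigma=-\tau$, all weights are $m$, and $d_1,\dots,d_n$ is the cheapest path to $d_n=2\tau$. By Lemma~\ref{lem:quad}, the excess cost is then $2\omega+2\gamma'_{n+j}\le2\omega+2\lambda$. Hence $\ON\le\OPT+\omega+\lambda$. As $n\to\infty$, we have $\omega\to1/k\le2/C$ and $\gamma'\to1/C$. Since $j\le2C$, in both environments
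\[
\limsup_{n\to\infty}\ON\le\frac12\Big(\frac2C+\frac8C+\frac4C\Big)+\frac3C=\frac{10}C .
\]

Now consider a learned policy on the event $\sigma=\tau$. If $|d_t|\ge|d_n|/2$ for all $n<t\le n+j$, the hitting terms in \eqref{eq:excess} sum to at least $jLd_n^2/8$. Otherwise, $d$ moves by at least $|d_n|/2$ within $j$ steps, and the switching terms sum to at least $d_n^2/(8j)$. In both cases,
\[
\cost(x)\ge\frac{(x_n-\tau)^2}{16C_L}.
\]
Given the random seed, $x_n$ does not depend on $(\sigma,\tau)$. The average of $(x_n-\tau)^2$ over $\tau$ is at least $1$, and $\sigma=\tau$ has probability $1/2$. So one environment has $\AVG\ge1/(32C_L)$. Letting $n\to\infty$ proves the lower bound.

\textbf{Upper bound.}
If $L>1$, then $C_L\le2$, and R-OBD has ratio $C\le2C/C_L$. Suppose $L\le1$, and play
\[
x_t=\arg\min_x\ \frac{f_t(x)}{\sqrt L}+\tfrac12\|x-x_{t-1}\|^2+\tfrac{\sqrt m}2\|x-v_t\|^2 .
\]
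Write $F(x)=\sum_tf_t(x_t)$ and $P(x)=\frac12\sum_t\|\Delta x_t\|^2$. Apply Lemma~\ref{lem:path} to the convex costs $f_t/\sqrt L$, with convexity parameter $0$, $\theta=\sqrt m$, $\tilde x_t=v_t$ and $w=x^*$. Maximizing over $d_t$ gives
\[
\frac{F(x)-F(x^*)}{\sqrt L}+P(x)-P(x^*)
\le\frac1{4\sqrt m}\sum_t\big\|\sqrt m(v_t-x_t^*)-\Delta x^*_{t+1}\big\|^2
\le\frac{\cost(x^*)}{\sqrt m}.
\]
As $L\le1$, it follows that $F(x)\le(1+\sqrt{L/m})\cost(x^*)$.

The first-order condition for $x_t$ is $\Delta x_t=-\nabla f_t(x_t)/\sqrt L-\sqrt m(x_t-v_t)$. Because $f_t\ge0$, smoothness gives $\|\nabla f_t(x_t)\|^2\le2Lf_t(x_t)$, and strong convexity gives $m\|x_t-v_t\|^2\le2f_t(x_t)$. Thus $P(x)\le4F(x)$, and
\[
\cost(x)\le5\big(1+\sqrt{L/m}\big)\cost(x^*)\le10\sqrt{L/m}\;\cost(x^*)\le20\,\frac C{C_L}\,\cost(x^*).
\]
Taking expectations and using $\OPT\le\ON$ completes the proof. \qed

\end{document}
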